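\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{teA}{Theorem} \renewcommand{\theteA}{\Alph{teA}}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\Oa}{\widetilde\Omega_\alpha}

\begin{document}

\title{On a Short Proof of Besov's Existence Theorem\\
for Infinite-Horizon Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\leftskip=10mm\rightskip=\leftskip\noindent
Besov's theorem (2017) gives an optimal solution to an infinite-horizon
control problem with an improper integral functional under Balder's local
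hypotheses (measurability, closedness, convexity, boundedness of initial
states, uniform integrability on finite intervals) and the Dmitruk--Kuz'kina
upper bound on the tails of the functional. We prove this theorem directly,
by truncating the velocities and utilities of a maximizing sequence. Beyond
basic integration theory, the proof needs only weak$^*$ compactness in
$L_\infty$, Mazur's lemma and the measurable selection theorem. No lower
closure or lower semicontinuity theorem for control problems is invoked.
The continuity assumptions on the dynamics and on the utility function turn
out to be superfluous.

\medskip MSC2020: 49J15, 49J45

}

\vskip 8mm

Balder \cite{Ba} established the existence of optimal solutions for a very
wide class of control problems on the half-line, assuming that the positive
parts of the utilities are strongly uniformly integrable. For a smaller
class of problems, Dmitruk and Kuz'kina \cite{DK} showed that it is enough
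to bound from above the integrals of the utility over remote intervals.
Besov \cite{Be} combined their condition with Balder's general setting, the
functional being an improper integral.

The proof in \cite{Be} takes its two main steps from \cite{Ba}: a compactness
theorem for trajectories and a lower closure theorem, which in turn rests on
finite-horizon theory (see \cite{Ba81}). The lower closure theorem is applied
to a separate auxiliary problem for each unit interval, and the controls so
obtained are joined together. The data of the auxiliary problems have to be
redefined outside these intervals so that Balder's hypotheses can be checked.

The purpose of this note is to replace the entire chain, including the two
theorems from \cite{Ba}, by one elementary lemma on sequences of functions.
We keep the classical plan of Filippov and Cesari \cite{Ce}: find a limit
trajectory, show that it satisfies a differential inclusion, and select a
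control. Under Cesari's property~(Q), the inclusion follows from Mazur's
lemma (see, e.g., \cite{Sa} for an infinite horizon). Here, however, only
the weaker property~(K) is available. One known remedy is to adjoin a
superlinear function of the velocity as a new coordinate
\cite[Ch.~10]{Ce}. We instead average only those values that lie in a fixed
ball and divide by their total weight. The same truncation takes care of the
negative parts of the utilities, which need not be uniformly integrable.

The content of the lemma is familiar from work on Fatou's lemma in several
dimensions; see Artstein \cite{Ar}, Page \cite{Pa}, and, for applications to
lower closure, Balder and Hess \cite{BH}. The idea of taking weak limits of
truncations is also borrowed: it occurs in the proof of Koml\'os's
theorem~\cite{Ko}. None of these results is used below. Our contribution is
the short direct argument.

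\medskip

We now describe the problem, retaining the labels that the hypotheses have
in~\cite{Be}. Write $\R_+:=[0,+\infty)$, and let $\cL$ and $\cB^d$ be the
Lebesgue $\sigma$-algebra of~$\R_+$ and the Borel $\sigma$-algebra of~$\R^d$.
The problem is
\begin{gather}
  J(x,u):=\lim_{T\to\infty}J_T(x,u)\to\max,\qquad
  J_T(x,u):=\int_0^T f_0(t,x(t),u(t))\,dt,\label{eq1}\\[3pt]
  \dot x(t)=f(t,x(t),u(t)),\quad x(t)\in A(t),\quad u(t)\in U(t,x(t))
  \quad\text{for a.e. } t\in\R_+.\label{eq2}
\end{gather}
Its data are always assumed to be measurable in the following sense:
\begin{enumerate}[(i)]\itemsep=-1pt
\item the graph $\cA$ of $A\colon\R_+\rightrightarrows\R^n$ belongs to
$\cL\times\cB^n$;
\item the graph $\cU$ of $U\colon\cA\rightrightarrows\R^m$ belongs to
$\cL\times\cB^{n+m}$;
\item $f\colon\cU\to\R^n$ and $f_0\colon\cU\to\R\cup\{-\infty\}$ are
measurable with respect to $\cL\times\cB^{n+m}$.
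\end{enumerate}
A pair $(x,u)$ is \textit{admissible} if $x\colon\R_+\to\R^n$ is locally
absolutely continuous, $u\colon\R_+\to\R^m$ is Lebesgue measurable, and
\eqref{eq2} holds. Let $\Omega$ be the set of such pairs, and let
$\Oa:=\{(x,u)\in\Omega\mid J(x,u)\ge\alpha\}$ for $\alpha\in\R$.
(Proposition~\ref{p1} will show that $J$ is well defined.)

We write $g^+:=\max\{g,0\}$. A family $F$ of functions is
\textit{uniformly integrable} on $[0,T]$ if
$\sup_{g\in F}\int_{[0,T]\cap\{|g|>c\}}|g|\,dt\to0$ as $c\to\infty$.
Such a family is bounded in $L_1[0,T]$, and $\sup_{g\in F}\int_E|g|\,dt\to0$
as the measure of $E\subset[0,T]$ tends to zero.

Denote by $\cU(t)$ the section of $\cU$ at time $t$, and for
$(t,\chi)\in\cA$ set
$$
  Q(t,\chi):=\bigl\{(z^0,z)\in\R\times\R^n\bigm|
  z^0\le f_0(t,\chi,\upsilon),\ z=f(t,\chi,\upsilon)
  \text{ for some }\upsilon\in U(t,\chi)\bigr\}.
$$
The remaining hypotheses, in which $t\ge0$ and $T>0$ are arbitrary, are these:
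\begin{enumerate}\itemsep=-1pt
\item[(iv)] $f(t,\cdot,\cdot)$ is continuous on $\cU(t)$;
\item[(v)] $f_0(t,\cdot,\cdot)$ is upper semicontinuous on $\cU(t)$;
\item[(vi)] $A(t)$ and $\cU(t)$ are closed;
\item[(vii)] the initial states $x(0)$, $(x,u)\in\Oa$, form a bounded set;
\item[(viii)] the velocities $\dot x$, $(x,u)\in\Oa$, are uniformly
integrable on $[0,T]$;
\item[(ix)] $Q(t,\chi)$ is convex for every $\chi\in A(t)$;
\item[(x)] for every $\chi\in A(t)$, property (K) holds:
$$
  Q(t,\chi)=\bigcap_{\delta>0}\operatorname{cl}
  \bigcup_{\chi'\in A(t),\ |\chi'-\chi|<\delta}Q(t,\chi');
$$
\item[(xi$'$)] the functions $f_0^+(\cdot,x(\cdot),u(\cdot))$,
$(x,u)\in\Omega$, are uniformly integrable on $[0,T]$;
\item[(xii)] $\omega(T)\to0$ as $T\to\infty$, where
$$
  \omega(T):=\biggl(\,\sup_{T'>T}\,\sup_{(x,u)\in\Omega}
  \int_T^{T'}f_0(t,x(t),u(t))\,dt\biggr)^{\!+}.
$$
\end{enumerate}

\begin{teA}[{\cite[Theorem~1]{Be}}]\label{tA}
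Suppose that \textup{(i)--(x), (xi$'$)} and \textup{(xii)} hold for some
$\alpha\in\R$ with $\Oa\ne\varnothing$. Then $J$ attains its supremum
over~$\Omega$.
\end{teA}

Two variants of (xii) are also allowed in \cite{Be}. In them, the integrals
over $[T,T']$ are bounded above, uniformly over $\Omega$, by a continuous
function of $(T,T')$, or of $T$ alone, that tends to zero as $T,T'\to\infty$.
Either variant immediately implies (xii), so they need no separate treatment.

Condition (xii) enters the proof only through the next observation, which is
essentially contained in \cite{DK,Be}. We fix $T_0>0$ such that
$\omega(T)\le1$ for all $T\ge T_0$.

\begin{prp}\label{p1}
Assume \textup{(xi$'$)} and \textup{(xii)}. Then the limit
$J(x,u)\in[-\infty,+\infty)$ exists for each $(x,u)\in\Omega$, the functional
$J$ is bounded above on~$\Omega$, and
\begin{equation}\label{tail}
  J(x,u)\le J_T(x,u)+\omega(T)\qquad\text{for all } T\ge T_0.
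\end{equation}
\end{prp}

\begin{proof}
By (xi$'$), each $J_T$ is well defined and bounded above on $\Omega$. Since
$J_{T'}\le J_T+\omega(T)$ for $T'>T\ge T_0$, we have
$\varlimsup_{T'\to\infty}J_{T'}\le J_T+\omega(T)$. Taking the lower limit as
$T\to\infty$ shows that $J$ exists. Hence \eqref{tail} holds, and
$J\le J_{T_0}+1$.
\end{proof}

We will prove the following statement, which contains Theorem~\ref{tA}.

\begin{teo}\label{t1}
Let the sets $A(t)$, $t\ge0$, be closed, and suppose that
\textup{(i)--(iii), (vii)--(x), (xi$'$)} and \textup{(xii)} hold for some
$\alpha\in\R$ with $\Oa\ne\varnothing$. Then there is a pair
$(x_*,u_*)\in\Omega$ with $J(x_*,u_*)=\sup_\Omega J$.
\end{teo}

The optimal control will be supplied by the von Neumann--Aumann selection
theorem.

\begin{teA}[{\cite{Au}; see also \cite[Theorem~III.22]{CV}}]\label{tB}
Let $G\in\cL\times\cB^m$, and let $\{\upsilon\mid(t,\upsilon)\in G\}$ be
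nonempty for a.e.~$t\in\R_+$. Then there is a Lebesgue measurable
$u\colon\R_+\to\R^m$ with $(t,u(t))\in G$ for a.e.~$t\in\R_+$.
\end{teA}

The optimal trajectory will come from the following lemma. In it,
$\|\cdot\|_T$ is the norm of $L_1[0,T]$, and a \textit{limit point} is the
limit in $\R^d$ of a convergent subsequence.

\begin{lem}\label{l1}
Let $w_k\colon\R_+\to\R^d$ be measurable functions with
$M_T:=\sup_k\|w_k\|_T<\infty$ for all $T>0$. After passing to a subsequence,
one can find a locally integrable function $w\colon\R_+\to\R^d$ with two
properties\textup:
\begin{enumerate}
\item[\upshape(a)] if $p\in\R^d$ and the functions $\langle p,w_k\rangle^+$
are uniformly integrable on $[0,T]$, then
$$
  \varlimsup_{k\to\infty}\int_0^T\langle p,w_k\rangle\,dt
  \le\int_0^T\langle p,w\rangle\,dt;
$$
\item[\upshape(b)] for a.e.~$t$, the point $w(t)$ lies in every closed convex
set that contains all limit points of the sequence $\{w_k(t)\}$.
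\end{enumerate}
\end{lem}

\begin{proof}
For $c\in\N$ let $\theta_k^c$ be the indicator of the set
$\{t\mid |w_k(t)|\le c\}$, and put $w_k^c:=\theta_k^cw_k$. These functions
are bounded uniformly in~$k$. A diagonal argument therefore gives a
subsequence along which, for every $c$, the pairs $(\theta_k^c,w_k^c)$
converge to some $(\theta^c,w^c)$ weakly$^*$ in $L_\infty(\R_+)$, and hence
weakly in each $L_1[0,T]$.

Chebyshev's inequality gives $\|1-\theta_k^c\|_T\le M_T/c$. The limits
$\theta^c\le1$ obey the same estimate and increase with~$c$, so
$\theta^c\to1$ a.e. Next, $w_k^{c+1}-w_k^c$ equals $w_k$ where
$c<|w_k|\le c+1$ and vanishes elsewhere. As the norm is weakly lower
semicontinuous,
$$
  \sum_{c=1}^\infty\|w^{c+1}-w^c\|_T
  \le\varliminf_{k\to\infty}\sum_{c=1}^\infty\|w_k^{c+1}-w_k^c\|_T\le M_T.
$$
Thus $w^c$ converges to a function $w$ both a.e.\ and in each $L_1[0,T]$.

To obtain (a), let first $k\to\infty$ and then $c\to\infty$ in the inequality
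$$
  \int_0^T\langle p,w_k\rangle\,dt\le\int_0^T\langle p,w_k^c\rangle\,dt
  +\sup_j\int_0^T(1-\theta_j^c)\langle p,w_j\rangle^+\,dt.
$$
The last term tends to zero by uniform integrability, because its integrals
are taken over sets of measure at most $M_T/c$.

We turn to (b). Let $c,T\in\N$. By Mazur's lemma, for each $k$ some finite
convex combination $\sum_{j\ge k}\lambda_{kj}(\theta_j^c,w_j^c)$ is within
$2^{-k}$ of $(\theta^c,w^c)$ in $L_1[0,T]$. These combinations converge to
$(\theta^c,w^c)$ a.e.\ on $[0,T]$. Hence, for a.e.~$t$, this convergence
takes place at $t$ for all integers $c\ge1$ and $T>t$, and also
$(\theta^c(t),w^c(t))\to(1,w(t))$. Fix such a $t$, an integer $T>t$, and a
closed convex set $C$ containing the limit points of $\{w_k(t)\}$. For $c$
so large that $\theta^c(t)>0$, we have
\begin{equation}\label{mean}
  \frac{w^c(t)}{\theta^c(t)}=\lim_{k\to\infty}
  \frac{\sum_{j\ge k}\lambda_{kj}\theta_j^c(t)\,w_j(t)}
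       {\sum_{j\ge k}\lambda_{kj}\theta_j^c(t)}.
\end{equation}
For large $k$, the fraction on the right is a convex combination of points
$w_j(t)$ with $j\ge k$ and $|w_j(t)|\le c$. Given $\varepsilon>0$, all such
points lie in the $\varepsilon$-neighborhood of $C$ once $k$ is large enough;
otherwise the Bolzano--Weierstrass theorem would yield a limit point
outside~$C$. This neighborhood is convex and $C$ is closed, so
$w^c(t)/\theta^c(t)\in C$. Letting $c\to\infty$, we get $w(t)\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
The number $J_*:=\sup_\Omega J\ge\alpha$ is finite by Proposition~\ref{p1}.
Choose $(x_k,u_k)\in\Oa$ with $J(x_k,u_k)\to J_*$. By (vii) we may assume
that $x_k(0)\to\xi\in\R^n$. Put $g_k(t):=f_0(t,x_k(t),u_k(t))$. According
to~\eqref{tail},
\begin{equation}\label{low}
  \int_0^Tg_k\,dt\ge J(x_k,u_k)-\omega(T)\ge\alpha-1\qquad(T\ge T_0).
\end{equation}
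Since $|g_k|=2g_k^+-g_k$, conditions (xi$'$) and (viii) now show that the
functions $w_k:=(g_k,\dot x_k)$ are bounded in each $L_1[0,T]$; in particular,
they are finite a.e. Pass to the subsequence given by Lemma~\ref{l1}, write
$w=(g,v)$, and define
$$
  x_*(t):=\xi+\int_0^tv(s)\,ds.
$$

By (viii), assertion (a) applies to $p=\pm(0,e_i)$, where $e_1,\dots,e_n$ is
the standard basis of $\R^n$. This gives $x_k(t)\to x_*(t)$ for every~$t$.
By (xi$'$), it also applies to $p=(1,0)$, and \eqref{low} yields
\begin{equation}\label{g}
  \int_0^Tg\,dt\ge J_*-\omega(T)\qquad(T\ge T_0).
\end{equation}

For a.e.~$t$ we have $x_k(t)\in A(t)$ and $w_k(t)\in Q(t,x_k(t))$ for
all~$k$. Then $x_*(t)\in A(t)$, as $A(t)$ is closed. By (x), the set
$Q(t,x_*(t))$ is closed and contains every limit point of $\{w_k(t)\}$; by
(ix), it is convex. So (b) gives $(g(t),v(t))\in Q(t,x_*(t))$ for a.e.~$t$.
In other words, almost all sections of the set
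$$
  G:=\bigl\{(t,\upsilon)\bigm|(t,x_*(t),\upsilon)\in\cU,\
  f(t,x_*(t),\upsilon)=v(t),\ f_0(t,x_*(t),\upsilon)\ge g(t)\bigr\}
$$
are nonempty. We have $G\in\cL\times\cB^m$ by (ii), (iii) and the
measurability of $x_*$, $v$ and~$g$. Let $u_*$ be the selection provided by
Theorem~\ref{tB}. Then $(x_*,u_*)$ is admissible, and
$J_T(x_*,u_*)\ge J_*-\omega(T)$ for $T\ge T_0$ by~\eqref{g}. As $T\to\infty$,
this becomes $J(x_*,u_*)\ge J_*$.
\end{proof}

\begin{rem}
Convex combinations of the untruncated points $w_j(t)\in Q(t,x_j(t))$ would
lead directly only to the set
\begin{equation}\label{Q}
  \bigcap_{\delta>0}\operatorname{cl}\operatorname{conv}
  \bigcup_{\chi'\in A(t),\ |\chi'-\chi|<\delta}Q(t,\chi'),
  \qquad\chi=x_*(t).
\end{equation}
Cesari's property (Q) says that this set equals $Q(t,\chi)$. The hypotheses
of Theorem~\ref{tA} do not imply this, even along an optimal trajectory, as
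the next example shows. This is why we use the normalized
means~\eqref{mean}.
\end{rem}

\begin{exa}
Take $n=m=1$ and
$$
  f=\upsilon,\qquad f_0=-e^{-t}\chi,\qquad A(t)=[0,\sqrt{2t}\,],\qquad
  U(t,\chi)=\begin{cases}\{1/\chi\},&\chi>0,\\ \{0\},&\chi=0.\end{cases}
$$
An admissible trajectory starts at $0$, is nondecreasing, and satisfies
$(x^2)'=2$ wherever it is positive. So the admissible trajectories are
$x\equiv0$, which is optimal, and $x(t)=\sqrt{2(t-s)^+}$ with $s\ge0$. For
each of them $\int_{\{\dot x>c\}}\dot x\,dt\le1/c$, which gives (viii).
Conditions (xi$'$) and (xii) hold because $f_0\le0$. Condition (x) is clear
for $\chi>0$, and it holds for $\chi=0$ because the sets $Q(t,\chi')$ with
$0<\chi'<\delta$ lie in the half-plane $z\ge1/\delta$. The other hypotheses
of Theorem~\ref{tA} are obvious for any $\alpha\le0$.

However, for $t>0$ and small $\chi'>0$, the points $(0,0)\in Q(t,0)$ and
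$(-e^{-t}\chi',1/\chi')\in Q(t,\chi')$, taken with weights $1-\chi'$ and
$\chi'$, have the mean $(-e^{-t}(\chi')^2,1)$. Hence the set \eqref{Q} with
$\chi=0$ contains $(0,1)$, whereas $Q(t,0)=(-\infty,0]\times\{0\}$.
\end{exa}

\begin{thebibliography}{99}

\bibitem{Ar}
Z.~Artstein, ``A note on Fatou's lemma in several dimensions,''
J.~Math. Econ.~\textbf{6} (1979), 277--282.

\bibitem{Au}
R.~J.~Aumann, ``Measurable utility and the measurable choice theorem,'' in
\textit{La D\'ecision, 2} (CNRS, Paris, 1969), pp.~15--26.

\bibitem{Ba81}
E.~J.~Balder, ``Lower semicontinuity of integral functionals with nonconvex
integrands by relaxation-compactification,'' SIAM J. Control
Optim.~\textbf{19}:4 (1981), 533--542.

\bibitem{Ba}
E.~J.~Balder, ``An existence result for optimal economic growth problems,''
J.~Math. Anal. Appl.~\textbf{95} (1983), 195--213.

\bibitem{BH}
E.~J.~Balder and C.~Hess, ``Two generalizations of Koml\'os' theorem with
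lower closure-type applications,'' J.~Convex Anal.~\textbf{3}:1 (1996),
25--44.

\bibitem{Be}
K.~O.~Besov, ``On Balder's existence theorem for infinite-horizon optimal
control problems,'' arXiv:1705.00888 (2017).

\bibitem{CV}
C.~Castaing and M.~Valadier, \textit{Convex Analysis and Measurable
Multifunctions}, Lecture Notes in Math.~\textbf{580} (Springer, Berlin, 1977).

\bibitem{Ce}
L.~Cesari, \textit{Optimization---Theory and Applications} (Springer,
New York, 1983).

\bibitem{DK}
A.~V.~Dmitruk and N.~V.~Kuz'kina, ``Existence theorem in the optimal control
problem on an infinite time interval,'' Math. Notes~\textbf{78} (2005),
466--480; ``Letter to the editor,'' Math. Notes~\textbf{80} (2006), 309.

\bibitem{Ko}
J.~Koml\'os, ``A generalization of a problem of Steinhaus,'' Acta Math. Acad.
Sci. Hung.~\textbf{18} (1967), 217--229.

\bibitem{Pa}
F.~H.~Page, Jr., ``Koml\'os limits and Fatou's lemma in several dimensions,''
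Canad. Math. Bull.~\textbf{34}:1 (1991), 109--112.

\bibitem{Sa}
N.~Sagara, ``Recursive variational problems in nonreflexive Banach spaces
with an infinite horizon: An existence result,'' arXiv:1703.01466 (2017).

\end{thebibliography}
\end{document}
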